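# The Least Degree of Smooth Residuals for Stochastic Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Tang and Zhou gave a twice continuously differentiable cubic residual for the stochastic absolute value equation (SAVE) $A(\omega)x-|x|=b(\omega)$. We determine how far this construction extends to the general equation $A(\omega)x+B(\omega)|x|=b(\omega)$ in $\mathbb R^n$. We consider all residuals that use no auxiliary variables and are polynomial in the data, with arbitrary $C^r$ coefficients in $x$. The least degree of such a residual valid for all data is $n+1$ for $r=1,2$, is $2n$ for $r=3,4$, and is $2^n$ for $r=\infty$. For every other $r$ we find it up to an additive $\lfloor r/2\rfloor$. For fixed matrices and $r=1,2$, it is given exactly by a sparsity index of $B$. The upper bounds yield a $C^2$ expected residual minimization formulation for the general SAVE. The lower bounds show that smoothness has a price. For an explicit uniquely solvable family, every $C^1$ formulation in this class has error bound exponent at most $1/(2n)$, and minimizing it within a factor $1+\varepsilon\le2$ requires at least $\frac13((2n-1)/\varepsilon)^{2n-1}$ samples in the worst case. For the nonsmooth formulation of the same family, $\lceil3/\varepsilon\rceil$ samples suffice.

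**Keywords** Stochastic absolute value equations · Expected residual minimization · Smooth residual · Error bound · Sample complexity

## 1 Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, an absolute value equation (AVE) asks for $x\in\mathbb R^n$ with
$$Ax+B|x|=b,\tag{1}$$
the absolute value being taken entrywise. This model contains the linear complementarity problem [8], and a survey is given in [6]. When the data are random, it becomes the stochastic absolute value equation (SAVE)
$$A(\omega)x+B(\omega)|x|=b(\omega).\tag{2}$$
Du et al. [4] studied the case $B(\omega)=-I$. Following the approach of Chen and Fukushima [2], Tang and Zhou [12] treated (2) by expected residual minimization (ERM):
$$\min_{x\in\mathbb R^n}\ \Theta(x):=\mathbb E\big[\|A(\omega)x+B(\omega)|x|-b(\omega)\|^2\big].\tag{3}$$
Under suitable conditions they proved existence of minimizers, a Monte Carlo complexity estimate, and a robustness bound in terms of $\Theta^{1/2}$.

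The kinks $x_j=0$ do not move with $\omega$, so taking the expectation does not remove them. For $B(\omega)=-I$, Tang and Zhou [12, Sect. 5] removed them by passing to the $C^2$ residual
$$(Ax-b)^3-|x|^3,\tag{4}$$
which has the same zeros as the original one. For general $B$ they replaced $|x|$ by $\sqrt{x^2+1/N}$, which perturbs the zeros. Both the residual in (3) and the residual (4) are polynomial in the data, so the corresponding objectives depend on only finitely many moments. We ask whether the general SAVE has a smooth exact residual of this kind, and at what cost.

Smooth equation reformulations of complementarity problems go back to Mangasarian [7]; see also [10]. It is well known that a differentiable NCP function has zero gradient at the origin, and Galántai [5] proved nonexistence results for NCP functions of various forms. These results concern functions of two variables. We know of no earlier obstruction of this type that grows with the dimension. We find that the losses caused by several absolute values in one equation accumulate. For residuals in the original variables that are polynomial in the data (Definition 1), we prove the following.

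(i) For fixed $A$ and $B$, the least degree of a $C^1$ or $C^2$ residual is $s(B)+1$, where $s(B)$ is the number of absolute values per equation after the best row operations. The least degree of a $C^1$ or $C^2$ merit function is $2s(B)+2$.

(ii) The general SAVE has an explicit $C^2$ merit function of the optimal degree $2n+2$, which can be evaluated in $O(n^4)$ arithmetic operations. A $C^1$ residual needs degree $n+1$ even if it only has to be valid for $B$ near $-I$.

(iii) For residuals valid for all data, the least degree is $2n$ in the classes $C^3$ and $C^4$, and $2^n$ in the class $C^\infty$. For every finite $r$ we determine it up to $\lfloor r/2\rfloor$.

(iv) For fixed matrices satisfying the regularity condition of [12, Theorem 8], the best distribution-free robustness exponent of a $C^1$ merit function is $1/(2s(B)+2)$. For one such pair, every $C^1$ merit function needs a number of samples superexponential in $n$ to be minimized to a given relative accuracy.

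Three ideas come from elsewhere. The conditions that Lemma 1 imposes at $x=0$ define the power ideal of Postnikov, Shapiro and Shapiro [9], and the linear algebra in Lemma 2 is a simple instance of their theory. Section 4 uses the classical Padé approximants of the exponential function and a standard Wronskian argument; see [1] for background. The two-point distributions in Theorem 6 are of the kind used for power means in [3]. We prove directly everything we need from these sources.

Section 2 contains the lower bounds for $C^1$ residuals, and Sect. 3 the matching construction. Higher smoothness is treated in Sect. 4, robustness and sampling in Sect. 5. Section 6 closes the paper.

## 2 Lower Bounds for Differentiable Residuals

We write $[n]=\{1,\dots,n\}$, $e_j$ for the unit vectors, $\mathbf 1$ for the vector of ones, and $B_j$ for the $j$-th column of $B$.

**Definition 1** Let $r\in\{1,2,\dots,\infty\}$.

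(a) A *$C^r$ residual for the pair $\{A,B\}$* is a vector function $R(x,b)$ that vanishes exactly when (1) holds, and whose finitely many components are polynomials in $b$ with coefficients in $C^r(\mathbb R^n)$. Its *degree* is its degree in $b$.

(b) A *universal $C^r$ residual* $R(x,A,B,b)$ is polynomial in $(A,B,b)$ with coefficients in $C^r(\mathbb R^n)$, and is a residual for every pair. Its degree is its total degree in $(A,B,b)$. The least possible degree is denoted by $d_r(n)$.

(c) In either setting, a *merit function* is a nonnegative residual with one component.

If $R$ is a residual, then $\|R\|^2$ is a merit function. Each merit function $\Psi$ gives an ERM objective $\Theta_\Psi(x):=\mathbb E[\Psi]$, the expectation being over the data.

Some restriction on the dependence on the data is necessary. Otherwise, for a uniquely solvable equation with solution $x^*(b)$, one could take $x-x^*(b)$ as the residual. The dependence on $x$ is restricted only by smoothness.

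**Definition 2** The *sparsity index* $s(B)$ is the least integer $s$ for which there is a nonsingular matrix $W$ such that every row of $WB$ has at most $s$ nonzero entries.

For example, $s(B)=1$ if $B$ is nonsingular, and $s(\beta e_1\mathbf 1^T)=n$ for every $\beta\ne0$.

The substitution $b=Ax+z$ preserves the degree and smoothness of a residual for $\{A,B\}$, and turns (1) into $z=B|x|$. In the next two lemmas, $B\in\mathbb R^{l\times n}$ may be rectangular, $U\subseteq\mathbb R^n\times\mathbb R^l$ is open, and $D_v$ is the derivative with respect to $z$ in the direction $v$. For $Z\subseteq[n]$ put
$$\Gamma_Z:=\{(x,B|x|)\in U:\ x_j=0\text{ for all }j\in Z\}.$$

**Lemma 1** *Let $G\in C^1(U)$ and $j\in Z$. If $G=0$ on $\Gamma_{Z\setminus\{j\}}$, then $D_{B_j}G=0$ on $\Gamma_Z$.*

*Proof* Let $(x,z)\in\Gamma_Z$. Then $G(x+te_j,z+|t|B_j)=0$ for all small $|t|$. The two one-sided derivatives at $t=0$ give $\partial_{x_j}G\pm D_{B_j}G=0$ at $(x,z)$. Subtracting proves the claim. $\square$

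**Lemma 2** *Fix $v\neq0$ in $\mathbb R^l$ and let*
$$\sigma(Z):=\min_{h:\ h^Tv\ne0}\#\{j\in Z:\ h^TB_j\ne0\}.$$
*Suppose that $D_v^iG\in C^1(U)$ for all $i\ge0$ and that $G=0$ on $\Gamma_\emptyset$. Then $D_v^iG=0$ on $\Gamma_Z$ for $0\le i\le\sigma(Z)$. If also $G\ge0$, this holds for $0\le i\le2\sigma(Z)+1$.*

*Proof* We show by induction on $k$ that, whenever $\sigma(Z)\ge k$, the derivatives vanish on $\Gamma_Z$ up to order $k$, and up to order $2k+1$ if $G\geq0$. For $k=0$ this follows from the hypothesis, since zeros of a nonnegative function are minimizers.

Let $\sigma(Z)\ge k\ge1$. Every $h$ orthogonal to all $B_j$, $j\in Z$, is orthogonal to $v$. Hence $v$ is a linear combination of these columns. Moreover, $\sigma(Z\setminus\{j\})\ge k-1$ for each $j\in Z$, so $D_v^{k-1}G=0$ on $\Gamma_{Z\setminus\{j\}}$. By Lemma 1, $D_{B_j}D_v^{k-1}G=0$ on $\Gamma_Z$. Taking the linear combination gives $D_v^kG=0$ on $\Gamma_Z$. The lower orders are covered by the induction hypothesis.

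If $G\ge0$, the same argument applied to $D_v^{2k-1}G$ gives $D_v^{2k}G=0$ on $\Gamma_Z$. The first nonzero derivative of a nonnegative function at a zero has even order. Thus $D_v^{2k+1}G=0$ on $\Gamma_Z$ as well. $\square$

**Theorem 1** *Let $s=s(B)$. There is a vector $v\ne0$ such that $R(0,tv)$ is divisible by $t^{s+1}$ for every $C^1$ residual $R$ for $\{A,B\}$, and $\Psi(0,tv)$ is divisible by $t^{2s+2}$ for every $C^1$ merit function $\Psi$ for $\{A,B\}$. In particular,*
$$\deg R\ge s+1,\qquad \deg\Psi\ge2s+2.$$

*Proof* The vectors $h$ for which $h^TB$ has fewer than $s$ nonzero entries do not span $\mathbb R^n$. Otherwise $n$ of them would form the rows of a matrix $W$ contradicting Definition 2. Choose $v\ne0$ orthogonal to all of them. Then $\sigma([n])\ge s$, and Lemma 2, applied to each component at $(x,z)=(0,0)$, gives the divisibility. These polynomials in $t$ are not identically zero, because $x=0$ does not solve (1) for $b=v$. $\square$

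For $B=\beta e_1\mathbf 1^T$ we obtain $d_1(n)\ge n+1$. This bound is not caused by singular matrices alone: it persists when $B$ varies in any open set.

**Theorem 2** *Fix $A$. Let $R(x,B,b)$ be polynomial in $(B,b)$ with $C^1$ coefficients. If $R$ is a residual for $\{A,B\}$ for every $B$ in a nonempty open subset of $\mathbb R^{n\times n}$, then its total degree in $(B,b)$ is at least $n+1$.*

*Proof* Let $f(B,z)$ be a component of $R(0,B,z)$ that is not the zero polynomial. For $J\subseteq[n]$ put $D_J=\prod_{j\in J}D_{B_j}$. Repeated use of Lemma 1 gives
$$(D_Jf)(B,0)=0\tag{5}$$
for all $B$ in the open set, and hence for all $B$.

Suppose that $f$ has a monomial of degree $a$ in $B$ and degree $c$ in $z$, with $a+c\le n$. Choose a set $J$ of $c$ columns that do not occur in this monomial. Let $g\neq0$ be the sum of the terms of $f$ that have degree $c$ in $z$ and do not involve the columns in $J$. The part of $(D_Jf)(B,0)$ of degree exactly $c$ in these columns is $D_Jg$. By (5), $D_Jg=0$. Substituting $B_j=z$ for all $j\in J$ in this identity gives $c!\,g(B,z)=0$, a contradiction. $\square$

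Allowing further absolute values that involve $b$ helps little, unless there are exponentially many.

**Corollary 1** *Let $B=\beta e_1\mathbf 1^T$ with $\beta\ne0$, and let $L_1,\dots,L_M$, $M\geq1$, be affine functions of $(x,b)$. Suppose that $R(x,b)$ is jointly $C^1$, vanishes exactly when (1) holds, and is a polynomial of degree $d$ in $b,|L_1|,\dots,|L_M|$ with coefficients depending on $x$. Then $d\ge n-\lfloor\log_2M\rfloor$.*

*Proof* Put $b=Ax+\beta ze_1$ with $z\in\mathbb R$, so that (1) reads $z=\|x\|_1$. Absorb into the coefficients those $|L_i|$ that no longer depend on $z$. Let $k=\lfloor\log_2M\rfloor+1$. We may assume $k\le n$.

Consider the $2^k>M$ cones $\{(x,\|x\|_1):\operatorname{sgn}x=(\epsilon,0)\}$, where $\epsilon\in\{\pm1\}^k$. Each remaining hyperplane $L_i=0$ is the graph of an affine function of $x$, so it contains at most one of these cones. Hence some cone has a point outside all these hyperplanes.

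Near that point, $R$ is a polynomial in $z$ of degree at most $d$, and its coefficients are $C^1$ by Lagrange interpolation. Apply Lemma 2 with the matrix $\mathbf 1^T$, $v=1$ and $Z=\{k+1,\dots,n\}$. At the chosen $x$, this nonzero polynomial has a root of multiplicity at least $n-k+1$. $\square$

## 3 A Smooth ERM Formulation for General SAVE

We begin with a single equation $z=\sum_{j=1}^k\beta_j|x_j|$, where $z\in\mathbb R$. Write
$$y_j:=\beta_j|x_j|,\qquad \ell:=z-\sum_{j=1}^ky_j,\qquad\partial:=\partial/\partial z.$$
By Taylor's formula,
$$\ell^d=\prod_{j=1}^ke^{-y_j\partial}\,z^d.\tag{6}$$
For $S\subseteq[k]$ define
$$\phi_S:=\prod_{j\in S}(\beta_jx_j\partial)\prod_{j\notin S}(1+y_j\partial)\ \ell^{k+1},\qquad\psi:=\sum_{S\subseteq[k]}\phi_S^2.$$

**Lemma 3** *The following statements hold.*

*(a) Each $\phi_S$ is a form of degree $k+1$ in $(\beta,z)$ with $C^1$ coefficients. The coefficients of $\phi_S^2$ and of $\phi_S\prod_{j\in S}x_j$ are $C^2$.*

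*(b) Each $\phi_S$ vanishes when $\ell=0$, and $\psi\ge2^{-k}\ell^{2k+2}$.*

*(c) The value of $\psi$ can be computed in $O(k^3)$ arithmetic operations.*

*Proof* (a) Homogeneity is clear. The series $(1+u)e^{-u}$ has no linear term. By (6), $\phi_S$ is therefore $\prod_{j\in S}\beta_jx_j$ times a polynomial in $(y,z)$ in which no $y_j$ with $j\notin S$ has exponent one. The functions $t|t|^i$ with $i\ge0$ are $C^1$, and the functions $|t|^i$ with integer $i\ge2$ are $C^2$. This proves the first claim. In $\phi_S^2$ and in $\phi_S\prod_{j\in S}x_j$, each $x_j$ enters only through powers $|x_j|^i$ with $i\ne1$, which proves the second.

(b) The operator defining $\phi_S$ has order at most $k$, so $\phi_S$ is divisible by $\ell$. Since $\operatorname{sgn}(x_j)\beta_jx_j=y_j$, we have
$$\sum_{S\subseteq[k]}\phi_S\prod_{j\in S}(-\operatorname{sgn}x_j)=\prod_{j=1}^k(1+y_j\partial-y_j\partial)\,\ell^{k+1}=\ell^{k+1}.$$
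The Cauchy–Schwarz inequality gives the lower bound.

(c) Let $\partial_1,\partial_2$ be the derivatives in two new variables $t_1,t_2$. Summing over $S$ gives
$$\psi=\Big[\prod_{j=1}^k\big(1+y_j(\partial_1+\partial_2)+2y_j^2\partial_1\partial_2\big)\,(t_1t_2)^{k+1}\Big]_{t_1=t_2=\ell}.$$
The operator is a polynomial in $\partial_1,\partial_2$ with at most $(k+1)^2$ coefficients. It can be expanded one factor at a time, at a cost of $O(k^2)$ per factor. $\square$

**Theorem 3** *Let $r\in\{1,2\}$.*

*(a) For a pair $\{A,B\}$ with $s=s(B)$, the least degree of a $C^r$ residual is $s+1$, and the least degree of a $C^r$ merit function is $2s+2$. There are a $C^2$ merit function $\Psi$ of this degree and a constant $c>0$ such that*
$$\Psi(x,b)\ge c\,\|Ax+B|x|-b\|^{2s+2}\quad\text{for all }x,b.\tag{7}$$

*(b) We have $d_r(n)=n+1$. The least degree of a universal $C^r$ merit function is $2n+2$, and one such function can be evaluated in $O(n^4)$ arithmetic operations.*

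*Proof* The lower bounds follow from Theorem 1, with $B=e_1\mathbf 1^T$ in case (b).

For (a), take $W$ as in Definition 2. Each row of $W(b-Ax)=WB|x|$ is an equation of the above form with $k=s$, after padding with zero coefficients. By Lemma 3, the functions $\phi_S$ of all rows form a $C^1$ residual of degree $s+1$. The sum $\Psi$ of their squares is a $C^2$ merit function, and
$$\Psi(x,b)\ge2^{-s}\,\|W(Ax+B|x|-b)\|_\infty^{2s+2}.$$
This implies (7).

Since $\phi_S$ already contains the factor $\prod_{j\in S}x_j$, multiplying it by this factor does not change its zeros. By Lemma 3(a), doing so gives a $C^2$ residual of degree $s+1$.

For (b), use the same construction with $W=I$ and $k=n$. In each row, $\beta$ and $z$ are linear in $(A,B,b)$. The operation count follows from Lemma 3(c). $\square$

**Example 1** For $B=-I$ and $z=Ax-b$, the construction gives
$$\Psi=\sum_{i=1}^n\big(z_i^4+2z_i^2x_i^2-8z_i|x_i|^3+5x_i^4\big).$$
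Thus the sextic objective obtained from (4) can be replaced by a quartic $C^2$ objective, and by none of lower degree.

**Example 2** For $k=2$ and $\beta=(1,1)$,
$$\phi_\emptyset=z^3-3(x_1^2+x_2^2)z+2(|x_1|^3+|x_2|^3).$$
This cubic has $C^2$ coefficients and the root $|x_1|+|x_2|$. By Lemma 2, no monic quadratic with $C^1$ coefficients has this root.

**Remark 1** Let $\Psi$ be the universal merit function above, and let the data have finite moments of order $2n+2$. Then $\Theta_\Psi$ is a finite sum of $C^2$ functions multiplied by moments. Its sample average approximation is the same sum with empirical moments. By the strong law of large numbers, the gradients converge locally uniformly with probability one. Hence, with probability one, accumulation points of stationary points of the approximations are stationary for $\Theta_\Psi$. This is the counterpart of [12, Theorem 9] for the general SAVE (2).

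## 4 Residuals of Higher Smoothness

In this section $r$ is a positive integer, and
$$m:=\lceil r/2\rceil,\qquad L_r(n):=\min_{1\le j\le n}\{2^j+m(n-j)\}.$$
Every root of the zero polynomial is given infinite multiplicity. The first lemma strengthens Lemma 1 for a single equation.

**Lemma 4** *Let $p(t,z)$ be a polynomial in $z$ with coefficients in $C^r(\mathbb R)$. Suppose that, for every $t$, the number $|t|$ is a root of $p(t,\cdot)$ of multiplicity at least $q\ge1$. Then $0$ is a root of $p(0,\cdot)$ of multiplicity at least $q+\min\{q,m\}$.*

*Proof* Suppose that the multiplicity is $d=q+c$ with $0\le c<\min\{q,m\}$. Divide $p$ by the monic polynomials $(z-t)^q$ and $(z+t)^q$. The quotients $Q_+$ and $Q_-$ have $C^r$ coefficients, and the remainders vanish for $t\ge0$ and $t\le0$, respectively. Denoting Taylor polynomials of order $r$ at $t=0$ by hats, we get
$$(z-t)^q\hat Q_+\equiv\hat p\equiv(z+t)^q\hat Q_-\pmod{t^{r+1}}.$$
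Take the homogeneous parts of total degree $d$ in $(t,z)$ and set $z=1$. This gives polynomials $V_+,V_-$ of degree at most $c$ such that
$$f:=(1-t)^qV_+\quad\text{and}\quad g:=(1+t)^qV_-$$
are congruent modulo $t^{r+1}$. Their common value at $0$ is the coefficient of $z^d$ in $p(0,z)$, which is nonzero.

The polynomial $f'g-fg'$ has degree at most $2d-2$ and is divisible by $t^r(1-t^2)^{q-1}$. Since $2c\le2m-2<r$, this divisor has degree greater than $2d-2$. Hence $f'g-fg'=0$, and so $f=g$. Then $(1+t)^q$ divides $V_+\neq0$, which contradicts $c<q$. $\square$

For the upper bounds we use the notation of Sect. 3 with $k=n$. Call $P(x,\beta,z)$ a *$C^r$ relation of degree $d$* if it is a form of degree $d$ in $(\beta,z)$ with $C^r$ coefficients, vanishes when $\ell=0$, and satisfies $P(0,\beta,z)=z^d$. For instance,
$$\Pi_n:=\prod_{\epsilon\in\{\pm1\}^n}\Big(z-\sum_{j=1}^n\epsilon_j\beta_jx_j\Big)$$
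is a $C^\infty$ relation of degree $2^n$. A relation may have extraneous zeros, but these can be removed without raising the degree.

**Lemma 5** *If there is a $C^r$ relation of degree $d$, then $d_r(n)\le d$. The same holds for $r=\infty$.*

*Proof* Let $\theta(t)=e^{-1/t^2}$ with $\theta(0)=0$. For $S\subseteq[n]$, let $x^S$ be obtained from $x$ by setting the coordinates in $S$ to zero, and put
$$R_S:=P\Big(x^S,\beta,z-\sum_{j\in S}y_j\Big)\prod_{j\in S}\theta(x_j).$$
The coefficients of $R_S$ are $C^r$, because every function $\theta(t)|t|^i$ is $C^\infty$. All $R_S$ vanish when $\ell=0$. Conversely, if $S$ is the support of $x$, then $R_S$ is a positive multiple of $\ell^d$. Applying this to every row of (1) gives a universal residual of degree at most $d$. $\square$

**Lemma 6** *(a) If $m$ is even, there is a $C^r$ relation of degree $mn$.*

*(b) For $1\le j<n$, there is a $C^r$ relation of degree $2^j+m(n-j)+\lfloor r/2\rfloor$.*

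*Proof* Consider the Padé polynomial
$$H(u)=\sum_{a=0}^mh_au^a:=\frac1{(2m)!}\int_0^\infty e^{-w}w^m(w+2u)^m\,dw.$$
Then $H(0)=1$, and a shift of the integration variable gives
$$H(-u)e^{u}-H(u)e^{-u}=\frac1{(2m)!}\int_{-u}^ue^{-w}(w^2-u^2)^m\,dw=O(u^{2m+1}).$$
Thus $H(u)e^{-u}$ has no odd term of degree less than $2m+1$. Put $f_k=y_1+\dots+y_k$ and
$$\Phi_{k,d}:=\prod_{i=1}^kH(y_i\partial)\,(z-f_k)^d.$$
By (6), this is a form of degree $d$ in $(y,z)$ in which every exponent of $y_i$ is even or at least $2m+1$. Its coefficients as a form in $(\beta,z)$ are therefore $C^{2m}$, and hence $C^r$. It equals $z^d$ at $x=0$. Its value at $z=f_k$ is $d!\,g_{k,d}$, where $g_{k,d}$ is the coefficient of $u^d$ in $\prod_{i=1}^kH(y_iu)$.

(a) For even $m$, the function $g_{n,mn}=h_m^n\prod_i(\beta_ix_i)^m$ is a polynomial. Hence $\Phi_{n,mn}-(mn)!\,g_{n,mn}$ is the required relation.

(b) Let $K=2^j$. Let $\mathcal H_p$ be the space of forms of degree $p$ in $\beta$ whose coefficients are $C^r$ and positively homogeneous of degree $p$ in $x$, with $\mathcal H_p=\{0\}$ for $p<0$. We claim that
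$$g_{k,d}=\sum_{i=0}^{K-1}c_if_k^{\,i}\quad\text{with }c_i\in\mathcal H_{d-i}\tag{8}$$
when $k=j$ and $d\ge0$, and also when $k>j$ and $d\ge K+r+m(k-j-1)$.

For $k=j$, divide $\Phi_{j,d}$ by the monic polynomial $\Pi_j$ in the variable $z$. The coefficient of $z^i$ in the remainder lies in $\mathcal H_{d-i}$. Setting $z=f_j$ gives (8).

For $k>j$ we use induction. For each $l\in[k]$,
$$g_{k,d}=\sum_{a=0}^mh_ay_l^a\,g_{k-1,d-a},$$
where $g_{k-1,d-a}$ is taken in the variables with index different from $l$. The induction hypothesis applies to each term, with $f_k-y_l$ in place of $f_{k-1}$. Expanding the powers of $f_k-y_l$ gives
$$g_{k,d}=\sum_{i<K}c_{i,l}f_k^{\,i}.$$
Here $c_{i,l}$ is a form of degree $d-i$ in $\beta$, is positively homogeneous of degree $d-i$ in $x$, and is a polynomial in $|x_l|$ with $C^r$ coefficients. In particular, $x_l^{2r}c_{i,l}$ is $C^r$. For $x\ne0$ set
$$c_i:=\frac{\sum_{l=1}^kx_l^{2r}c_{i,l}}{\sum_{l=1}^kx_l^{2r}}.$$
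This function is $C^r$ away from $x=0$ and positively homogeneous of degree $d-i\ge r+1$. Its extension by zero is therefore $C^r$. Taking the same weighted average of the $k$ expansions proves (8).

Finally, take $k=n$ and
$$d=K+r+m(n-j-1)=2^j+m(n-j)+\lfloor r/2\rfloor.$$
The $c_i$ vanish at $x=0$, so $\Phi_{n,d}-d!\sum_{i<K}c_iz^i$ is a $C^r$ relation of degree $d$. $\square$

**Theorem 4** *For all positive integers $n$ and $r$,*
$$L_r(n)\le d_r(n)\le\min\{L_r(n)+\lfloor r/2\rfloor,\ 2^n\}.$$
*Moreover, $d_3(n)=d_4(n)=2n$, and $d_r(n)=2^n$ for $2^n-1\le r\le\infty$.*

*Proof* Let $R$ be a universal $C^r$ residual. Take $A=I$, $B=\beta e_1\mathbf 1^T$ with a scalar $\beta\ne0$, and $b=x+\beta ze_1$. Some component $p(x,z)$ of $R$ satisfies $p(0,\cdot)\not\equiv0$, and $p(x,\|x\|_1)=0$ for all $x$.

Define $q_0=1$ and $q_{k+1}=q_k+\min\{q_k,m\}$. We claim that $\|x\|_1$ is a root of $p(x,\cdot)$ of multiplicity at least $q_k$ whenever $x$ has at least $k$ zero coordinates. This is clear for $k=0$. If $x$ has at least $k+1$ zero coordinates, one of which is $x_i$, the induction step is Lemma 4 applied to $p(x+te_i,\|x\|_1+z)$. Taking $x=0$ gives $\deg R\ge q_n$.

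Let $j$ be the least positive integer with $2^j\ge m$. Then $q_n=2^n$ if $n\le j$, and $q_n=2^j+m(n-j)$ otherwise. In both cases $q_n\ge L_r(n)$.

The upper bound follows from Lemma 5, applied to $\Pi_n$ and to the relations in Lemma 6(b). If $m=2$, then $L_r(n)=2n$, which is attained by Lemma 6(a). If $r\ge2^n-1$, then $m\ge2^{n-1}$ and $L_r(n)=2^n$. The case $r=\infty$ follows because $\Pi_n$ is a $C^\infty$ relation. $\square$

**Remark 2** The lower bound uses one pair $\{I,B\}$, where $B$ has rank one and arbitrarily small norm. Unique solvability and good conditioning therefore do not help. Unlike Theorem 2, this bound is not claimed for residuals that are valid only for nonsingular $B$.

## 5 Robustness and Sample Complexity

In this section $A$ and $B$ are fixed and only $b$ is random. We assume that the interval matrix $[A-|B|,A+|B|]$ is regular, that is, all its members are nonsingular. Then (1) has a unique solution $x^*(b)$ for every $b$ [11, Theorem 2.2]. For finitely many scenarios, [12, Theorem 8] bounds $\mathbb E\|x-x^*(b(\omega))\|$ by a multiple of $\Theta(x)^{1/2}$. We ask for which exponents $\gamma$ a smooth formulation can satisfy
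$$\mathbb E\|x-x^*(b(\omega))\|\le\lambda\,\Theta_\Psi(x)^\gamma.\tag{9}$$

**Example 3** Let $n\ge2$, $\beta\neq0$, $A=I$ and $B=\beta e_n(\mathbf 1-e_n)^T$. The equation is
$$x_j=b_j\quad(j<n),\qquad x_n+\beta\sum_{j<n}|x_j|=b_n.$$
The interval matrix consists of unit triangular matrices, so it is regular, and $s(B)=n-1$. Let $\Psi$ be any $C^1$ merit function for this pair. Lemma 2 with $v=e_n$ and $Z=[n-1]$ shows that
$$\Psi(te_n,(t+u)e_n)=\sum_{i\ge2n}c_i(t)u^i,\tag{10}$$
where the sum is finite and the $c_i$ are continuous. This expression is positive for $u\ne0$.

**Theorem 5** *Let $[A-|B|,A+|B|]$ be regular and let $s=s(B)$.*

*(a) For the merit function in Theorem 3(a), there is a constant $\lambda$ such that (9) holds with $\gamma=1/(2s+2)$ for all $x$ and all distributions of $b$.*

*(b) Let $\Psi$ be any $C^1$ merit function for $\{A,B\}$ and let $\gamma>1/(2s+2)$. Then no $\lambda$ makes (9) valid at $x=0$ for all one-point distributions in the unit ball.*

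*(c) In Example 3, for such $\Psi$ and $\gamma$, no $\lambda$ makes (9) valid near $x=0$ even for the single distribution $b\equiv0$.*

*Proof* (a) We use the usual error bound argument for AVE; see [13]. There is a diagonal matrix $D$ with entries in $[-1,1]$ such that
$$Ax+B|x|-b=(A+BD)(x-x^*(b)).$$
The matrices $A+BD$ form a compact set of nonsingular matrices, so their inverses are bounded. By (7), $\|x-x^*(b)\|\le\lambda\Psi(x,b)^{1/(2s+2)}$ for a constant $\lambda$. Jensen's inequality gives (9).

(b) Take $b=tv$ with $v$ from Theorem 1, and let $t\to0$. Then $\Psi(0,tv)=O(t^{2s+2})$, while $\|x^*(tv)\|\ge|t|\,\|v\|/(\|A\|+\|B\|)$.

(c) Setting $u=-t$ in (10) gives $\Psi(te_n,0)=O(t^{2n})$, while $\|te_n-x^*(0)\|=|t|$. $\square$

We turn to sampling. Call $x$ a *$(1+\varepsilon)$-minimizer* of a nonnegative function if its value is at most $1+\varepsilon$ times the infimum. The estimate in [12, Sect. 3] concerns additive error. We use relative error because it is unchanged by rescaling, which allows different formulations to be compared.

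**Theorem 6** *Let $\{A,B\}$ be the pair in Example 3 and let $0<\varepsilon\le1$.*

*(a) If $\mathbb E\|b\|^2<\infty$ and $N\ge3/\varepsilon$, then the sample average approximation of (3) with $N$ independent samples returns a $(1+\varepsilon)$-minimizer of $\Theta$ with probability at least $2/3$.*

*(b) Let $\Psi$ be any $C^1$ merit function for this pair. Consider a possibly randomized method that sees the distribution of $b$ only through $N$ independent samples. Suppose that it returns a $(1+\varepsilon)$-minimizer of $\Theta_\Psi$ with probability at least $2/3$ for every distribution supported on at most two points of the unit ball. Then*
$$N\ge\frac13\left(\frac{2n-1}{\varepsilon}\right)^{2n-1}.$$

*Proof* (a) Let $V=\mathbb E\|b-\mathbb Eb\|^2$. Then
$$\Theta(x)=\|Ax+B|x|-\mathbb Eb\|^2+V,$$
so $\min\Theta=V$. The sample average problem is solved by $x^*(\bar b)$, where $\bar b$ is the sample mean. Its excess value $\|\bar b-\mathbb Eb\|^2$ has expectation $V/N$. If $V=0$ there is nothing more to prove, and otherwise Markov's inequality applies.

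(b) In (10), let $q$ be the least index such that $c_q$ is not identically zero on $(-1,1)$. Choose $t_0\in(-1,1)$ with $c:=c_q(t_0)\ne0$. Then $q\ge2n$, and positivity of (10) shows that $q$ is even and $c>0$. Moreover,
$$\Psi(te_n,(t+u)e_n)=(c+o(1))u^q\quad\text{as }(t,u)\to(t_0,0).$$

Put $a=\varepsilon/(2n-1)$ and define $p\in(0,1)$ by $p/(1-p)=a^{q-1}$. Let $P_0$ be the point mass at $t_0e_n$. Let $P_1$ give mass $1-p$ to $t_0e_n$ and mass $p$ to $(t_0+\delta)e_n$, where $\delta>0$ is small.

Under $P_0$, the infimum is zero and $t_0e_n$ is the only $(1+\varepsilon)$-minimizer. Under $P_1$, for each fixed $\tau\in[0,1]$,
$$\Theta_\Psi((t_0+\tau\delta)e_n)=c\delta^q\big[(1-p)\tau^q+p(1-\tau)^q+o(1)\big]\quad\text{as }\delta\to0.$$
The bracket tends to $p$ for $\tau=0$, and to $p(1+a)^{1-q}$ for $\tau=a/(1+a)$. The ratio of these limits is
$$(1+a)^{q-1}>1+(2n-1)a=1+\varepsilon.$$
Hence, for small $\delta$, the point $t_0e_n$ is not a $(1+\varepsilon)$-minimizer under $P_1$.

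The method therefore returns $t_0e_n$ with probability at least $2/3$ under $P_0$ and at most $1/3$ under $P_1$. The laws of $N$ samples from $P_0$ and $P_1$ are at total variation distance at most $Np$. Thus $Np\ge1/3$. Since $p\le a^{q-1}\le a^{2n-1}$, the bound follows. $\square$

## 6 Conclusions

The smooth residual of Tang and Zhou has a counterpart for every SAVE. Among residuals in the original variables that are polynomial in the data and valid for all data, the least degree is $n+1$ for $C^1$ and $C^2$, $2n$ for $C^3$ and $C^4$, and $2^n$ for $C^\infty$. The vanishing of derivatives behind these bounds also determines the best robustness exponent for a fixed regular pair. In Example 3 it raises the number of samples needed for relative accuracy $\varepsilon$ from $O(1/\varepsilon)$ to at least $\frac13((2n-1)/\varepsilon)^{2n-1}$.

The lower bounds do not cover formulations with auxiliary variables, inexact smoothing, or nonsmooth dependence on the data beyond Corollary 1. They thus give a reason to prefer such devices, including the parametric smoothing of [12, Sect. 6], for general $B$. For $5\le r<2^n-1$, Theorem 4 leaves a gap of at most $\lfloor r/2\rfloor$, and we have not determined $d_r(n)$ exactly in this range.
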